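\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{KL}(#1\|#2)}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}
\title{The Optimal Rate of Incorrect Detection for an Abrupt Change with Unknown Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of independent observations changes once between two of $D$ known probability density functions (PDFs), and the observer is told neither of the two. For equal-energy PDFs, Falt and Blostein gave a detector whose probability of naming the wrong initial PDF vanishes for large change times. Here the best possible rate is determined, over all detectors with a given false alarm rate. (i) For arbitrary distinct PDFs, the achievable error exponents are characterized exactly. (ii) They are achieved with a limiting average delay no larger than that of CUSUM, or of any other bounded-delay detector that is told the initial state. (iii) For $D=2$, under an exponential moment condition, the optimal error after $\nu$ pre-change samples has exact order $\nu^{3/(2\theta)}e^{-\mathcal E\nu}$, with $\theta$ and $\mathcal E$ explicit. (iv) A second recursive detector has explicit bounds at every change time, and its excess delay over CUSUM is exponentially small. For a Gaussian mean shift, the optimal exponent is more than four times that of a fixed sample size test that knows the change time.
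\end{abstract}

\section{Introduction}

Independent random variables $X_1,X_2,\dots$ arrive one at a time. The first $\nu$ have PDF $f_j$ and the rest have PDF $f_k$, where $f_0,\dots,f_{D-1}$ are known and distinct but $\nu$, $j$ and $k$ are unknown. A detector must stop soon after the change and name both states. Besides false alarms and delay, it risks an \emph{incorrect detection}, in which the initial state is named wrongly. This paper asks how fast that risk can decrease with $\nu$, and how much delay the fastest decrease costs.

When both states are known, Page's CUSUM \cite{Page} is optimal under Lorden's criterion \cite{Lorden,Moustakides}. Naming the final state when the initial one is known is the change diagnosis problem \cite{Nikiforov,Warner}. Unknown pre-change parameters are treated by Mei \cite{Mei} and by Lai and Xing \cite{LaiXing}. Saha and Ramdas \cite{Saha} allow both distributions to range over one general class, and obtain first-order optimal delay for late changes as the false alarm level tends to zero. These works optimize delay, and do not determine the rate of error in naming the initial state.

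That error was studied by Falt and Blostein \cite{FB} for a minimum-risk rule with exponential costs and equal-energy, finite-variance PDFs. Their Theorem~1 states that the probability of incorrect detection tends to zero for large change times. It gives no rate and no converse. Their Theorem~2 states that a large cost parameter $\tau$ makes this probability small at an added delay of $O(\log\tau)$. Closeness of the delay to that of CUSUM is observed by simulation.

The nearest results on rates concern hypothesis testing. The best common exponent for the two errors of a fixed sample size (FSS) test is the Chernoff information \cite{Chernoff}. If the test may occasionally decline to decide, both Kullback--Leibler exponents are available at once \cite{Lalitha}. If it need only decide with exponentially small probability, larger exponents are possible. They are governed by the strong converse function of Han and Kobayashi \cite{HK}, and Ji and Regula \cite{JiRegula} characterize this tradeoff for two hypotheses. Error exponents of test supermartingales are studied by Forr\'e \cite{Forre}. In the present problem a false alarm plays the part of declining to decide. The converse in Theorem~\ref{t1} below is accordingly the FSS argument, and for $D=2$ its exponent is the known FSS one.

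What is new, to the author's knowledge, is that a single stopping rule attains these exponents for all large change times, for any $D$, and with no loss in limiting delay against a known initial state (Theorem~\ref{t1}). The false alarm rate is fixed, so this comparison is exact and not only first order. For $D=2$, Theorem~\ref{t2} finds the optimal error up to a constant factor, and shows that it exceeds the FSS value by a power of $\nu$. The mechanism is that of Bramson's logarithmic correction for branching Brownian motion \cite{Bramson}, and the proof uses random walk estimates from A\"id\'ekon and Shi \cite{AS}. Theorem~\ref{t3} replaces the $O(\log\tau)$ excess delay of \cite{FB} by a bound that decays exponentially in $\nu$. The detectors differ from the rule of \cite{FB}, and no claim is made about the rate of that rule.

Section~\ref{form} formulates the problem and defines two stopping rules. Section~\ref{bounds} gives the bounds and tradeoffs, and Section~\ref{num} evaluates them for Gaussian PDFs. Longer proofs are in the Appendix.

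\section{Change Detection under Unknown Initial State: Formulation}\label{form}

Let $\mathcal S=\{0,\dots,D-1\}$ with $D\ge2$. The PDFs are taken with respect to any $\sigma$-finite measure and define distinct distributions. Write $P_\nu^{jk}$ for the law with $\nu$ samples from $f_j$ followed by samples from $f_k$. Thus $\nu+1$ is the change time $m$ of \cite{FB}, and $P_\nu^{jj}=P_j$ means no change. Put
\[
L_j(n)=\prod_{i=1}^n f_j(X_i),\qquad \ell_{pj}=\log(f_p/f_j).
\]
If $\KL{g}{f_p}<\infty$, then $\E_g\ell_{pj}$ is well defined in $(-\infty,\infty]$, because $\E_pe^{-\ell_{pj}}\le1$.

A \emph{detector} is a stopping time $T$ with decisions $J$ and $K$, made at time $T$, on the initial and final states. Independent randomization is allowed. A detector that never stops asserts that the sequence was always in its final state, so under $P^{jk}_\nu$ we set $J=k$ on $\{T=\infty\}$. For $p\ne j$, the \emph{probability of incorrect detection} is
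\begin{equation}\label{err}
e_\nu(p|j)=\max_{k\in\mathcal S}P_\nu^{jk}(T>\nu,\ J=p).
\end{equation}
Runs that end before the change are false alarms and are left out of (\ref{err}), since their contribution can only increase with $\nu$. The total $P_\nu^{jk}(J\neq j)$, which includes them, is bounded separately below. For $k\ne j$, the average delay and the final state error are
\[
d_\nu^{jk}(T)=\E_\nu^{jk}[T-\nu\mid T>\nu],\qquad
\phi_\nu^{jk}(T)=P_\nu^{jk}(K\ne k\mid T>\nu).
\]
False alarm rates $\kappa_j\in(0,\infty)$ are imposed through
\begin{equation}\label{FA}
P_j(T>n)\ge e^{-\kappa_jn}\qquad\text{for all } n\ge0,\ j\in\mathcal S.
\end{equation}
Under (\ref{FA}) the average run length (ARL) to false alarm is at least $1/\kappa_j$. The conditional probability of naming $p$, given $T>\nu$, is at most $e^{\kappa_j\nu}e_\nu(p|j)$. An ARL constraint alone would leave nothing to study, because a detector that stops at a fixed time has $e_\nu=0$ from then on.

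The benchmark is a family of \emph{reference detectors} $(T_j,K_j)$, where $T_j$ is designed for known initial state $j$. Let $q_j(n)=P_j(T_j>n)$. The family is \emph{admissible} if $q_j(n)\ge e^{-\kappa_jn}$ for all $n$ and $\sup_{\nu\ge0}d^{jk}_\nu(T_j)<\infty$ for all $k\ne j$. It is \emph{tight} if also $n^{-1}\log q_j(n)\to-\kappa_j$.

The main example is CUSUM with threshold $h>0$:
\[
T_j=\min\Big\{n:\ \prod_{i=s}^nf_k(X_i)\ge e^h\prod_{i=s}^nf_j(X_i)\ \text{ for some } s\le n,\ k\ne j\Big\}.
\]
Restarting CUSUM can only postpone its alarm. Hence $d_\nu^{jk}(T_j)\le\E_kT_j<\infty$ and $q_j(n+n')\le q_j(n)q_j(n')$. By Fekete's lemma, $q_j(n)^{1/n}$ converges to its infimum. So CUSUM is admissible and tight at its own false alarm rates, whenever these are positive and finite.

Two ways of using the references under an unknown initial state are proposed.

\textbf{Standby rule.} Fix an integer $n_0$, stopping times $\sigma_p\ge1$, and a nondecreasing positive integer function $W(n)=o(n)$. Let $J$ be a maximum likelihood estimate of the state from the first $n_0$ samples. On the later samples, wait until time $\sigma_J$, then start the $J$th reference afresh and run it for at most $W(\sigma_J)$ samples. Writing $T_p'$ for the run length of the restarted reference,
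\begin{equation}\label{standby}
T=n_0+\tilde T_J,\qquad \tilde T_p=\sigma_p+\min\{T_p',W(\sigma_p)\}.
\end{equation}
The decision $K$ is that of the reference, and is arbitrary if the window expires first. The time $\sigma_p$ will be chosen so that a long wait is strong evidence for state $p$. Yet among the runs that survive to a late time, almost all will have finished waiting and be running the reference.

\textbf{Elimination rule.} Fix $\beta\in(0,1)$ and define
\[
A_n=\frac{(D-1)n(n+1)}{\beta},\qquad
\rho_{pj}(t)=\int f_p^{1-t}f_j^t,\qquad
u_{pj}(n)=\inf_{0<t<1}\big(A_n\rho_{pj}(t)^n\big)^{1/t}.
\]
Candidate $p$ is eliminated at the first time $\zeta_p$ at which $L_p(n)=0$ or $L_j(n)>u_{pj}(n)L_p(n)$ for some $j\ne p$. Let $J$ maximize $\zeta_p$, with ties broken by index, and put
\begin{equation}\label{elim}
N=\max_{p\ne J}\zeta_p,\qquad T=\min\{\zeta_J,\ \max(N,T_J)\}.
\end{equation}
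Here $N$ is the first time at which at most one candidate remains, and $J$ is known at that time. Keeping a statistic for each candidate initial state follows \cite{Mei,Saha}, and the thresholds come from the Chernoff bound.

With CUSUM references, both rules update a fixed number of running statistics per sample and compare them with thresholds that do not depend on the data.

\section{Incorrect Detection Bounds and Tradeoffs}\label{bounds}

\subsection{Error Probabilities and Expected Delays}

The first lemma is a standard change of measure, valid for every detector.

\begin{lemma}\label{l1}
Let $\nu\ge1$ and $\pi=P_p(T>\nu,J=p)>0$. There is a PDF $g$ with $\KL{g}{f_p}\le\nu^{-1}\log(1/\pi)$ such that, for all $j\ne p$,
\begin{equation}\label{com}
e_\nu(p|j)\ \ge\ \E_p\Big[\frac{L_j(\nu)}{L_p(\nu)};\ T>\nu,\ J=p\Big]\ \ge\ \pi\exp(-\nu\,\E_g\ell_{pj}).
\end{equation}
\end{lemma}
\noindent Proof: See Appendix~A.

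The second reduces the design of a detector to the design of the waiting times. The aim is to obtain, for all $k\neq j$,
\begin{align}
\limsup_{\nu\to\infty}d_\nu^{jk}(T)&\le\limsup_{\nu\to\infty}d_\nu^{jk}(T_j),\label{delay}\\
\limsup_{\nu\to\infty}\phi_\nu^{jk}(T)&\le\limsup_{\nu\to\infty}\phi_\nu^{jk}(T_j).\label{final}
\end{align}

\begin{lemma}\label{l2}
Let the references be admissible and let $\beta>0$. Suppose there are constants $c_1,c_2>0$, $\gamma_p\ge0$ and $r_{pj}>\kappa_j$ such that, for all $n\ge0$, $k\in\mathcal S$ and $j\ne p$,
\begin{gather}
P_p(\sigma_p>n)\ge c_1e^{-\kappa_pn},\qquad
\E_n^{pk}(\sigma_p-n)^+\le c_2e^{-\kappa_pn},\label{s1}\\
\E_n^{jk}(\sigma_p-n)^+\le c_2(n+1)^{\gamma_p}e^{-r_{pj}n}.\label{s2}
\end{gather}
For $n_0$ large enough, the standby rule has the following properties.
\begin{enumerate}
\item[(a)] It satisfies (\ref{FA}), and $P_\nu^{jk}(J\ne j)\le\beta$ for all $\nu\ge n_0$.
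\item[(b)] $e_\nu(p|j)=O\big(\nu^{\gamma_p}e^{-r_{pj}(\nu-W(\nu))}\big)$.
\item[(c)] If $W\to\infty$, then (\ref{delay}) holds. For any $\epsilon>0$, it holds up to an additive $\epsilon$ if $W$ is a large enough constant.
\item[(d)] If the references are tight, there are arbitrarily slowly growing $W\to\infty$ for which (\ref{final}) holds.
\end{enumerate}
\end{lemma}
\noindent Proof: See Appendix~B.

\subsection{Optimal Rates for Large Change Times}

Only exponents above $\kappa_j$ are considered, as these make the conditional probability of incorrect detection vanish.

\begin{theorem}\label{t1}
Let $f_0,\dots,f_{D-1}$ be any distinct PDFs, and let real numbers $r_{pj}\ge\kappa_j$ be given for $p\ne j$. The following are equivalent.

\noindent (i) Some detector satisfies (\ref{FA}) and
\[
\liminf_{\nu\to\infty}-\frac1\nu\log e_\nu(p|j)>r_{pj}\qquad\text{for all }p\ne j.
\]
(ii) For each $p$ there is a PDF $g_p$ such that
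\begin{equation}\label{region}
\KL{g_p}{f_p}\le\kappa_p\quad\text{and}\quad r_{pj}<\kappa_p+\E_{g_p}\ell_{pj}\ \text{ for all } j\ne p.
\end{equation}
When they hold, for any admissible references and any $\beta>0$, the detector in (i) can be chosen to satisfy also (\ref{delay}) and $P_\nu^{jk}(J\ne j)\le\beta$ for all large $\nu$. If the references are tight, it can satisfy (\ref{final}) as well.
\end{theorem}

\begin{proof}
Assume (i). There is $\delta>0$ with $e_\nu(p|j)\le e^{-(r_{pj}+\delta)\nu}$ for all pairs and all large $\nu$. Fix $p$. Since $r_{jp}\ge\kappa_p$, for large $\nu$
\[
P_p(T>\nu,J=p)\ge e^{-\kappa_p\nu}-\sum_{j\ne p}e_\nu(j|p)\ge e^{-\kappa'\nu},\qquad \kappa'=\kappa_p+\frac{\log2}{\nu}.
\]
Lemma~\ref{l1} gives $g$ with $\KL g{f_p}\le\kappa'$ and $r_{pj}+\delta\le\kappa'+\E_g\ell_{pj}$ for all $j\neq p$. Put $t=\kappa_p/\kappa'$ and $g_p=tg+(1-t)f_p$. By convexity, $\KL{g_p}{f_p}\le\kappa_p$. As $\E_p\ell_{pj}\ge0$,
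\[
\kappa_p+\E_{g_p}\ell_{pj}\ge t(\kappa'+\E_g\ell_{pj})\ge t(r_{pj}+\delta).
\]
This exceeds $r_{pj}$ once $\nu$ is large, which proves (ii).

Assume (ii), and fix $p$. After mixing $g_p$ with a small multiple of $f_p$, we may choose $\kappa''$ and $r'_{pj}$ with
\[
\KL{g_p}{f_p}<\kappa''<\kappa_p,\qquad r_{pj}<r'_{pj}<\kappa_p+\E_{g_p}\ell_{pj}.
\]
For a block of $B$ samples, let $F$ be the event that $L_p(B)>0$ and $L_j(B)\le e^{-B(r'_{pj}-\kappa_p)}L_p(B)$ for all $j\ne p$. Suppose the samples have PDF $g_p$ and $B$ is large. By the law of large numbers, with probability at least $1/2$ both $F$ and $\prod_{i\le B} g_p(X_i)\le e^{B\kappa''}L_p(B)$ occur. Hence, for large $B$,
\[
P_p(F)\ge\tfrac12e^{-B\kappa''}\ge e^{-B\kappa_p}.
\]

Say that a block \emph{passes} if $F$ occurs and an independent coin with success probability $e^{-B\kappa_p}/P_p(F)$ succeeds. A block passes with probability exactly $e^{-B\kappa_p}$ under $f_p$. By the definition of $F$, it passes with probability at most $e^{-Br'_{pj}}<1$ under $f_j$.

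Cut the sequence into consecutive blocks, and let $\sigma_p$ be the end of the first block that fails. Then
\[
P_p(\sigma_p>n)=e^{-\kappa_pB\lfloor n/B\rfloor},\qquad P_j(\sigma_p>n)\le e^{-r'_{pj}B\lfloor n/B\rfloor}.
\]
Under every $f_k$ a block passes with probability less than one. So the mean of $\sigma_p-n$, given $\sigma_p>n$, is bounded uniformly in $n$ and in the two states. Thus (\ref{s1}) and (\ref{s2}) hold with $\gamma_p=0$ and exponents $r'_{pj}$.

Lemma~\ref{l2} now gives (i) and the remaining claims. Admissible references always exist, for instance independent geometric clocks.
\end{proof}

\begin{remark}
A detector with bounded delays that satisfies (\ref{FA}) is itself an admissible family, with $T_j=T$. So there is no tradeoff between limiting delay and error exponent: each can be optimized without regard to the other. Taking $g_p=f_p$ shows that, with equal rates $\kappa_j$, the conditional probability of incorrect detection can decay with any exponent below $\KL{f_p}{f_j}$, however small the false alarm rate.
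\end{remark}

For two states the error can be found up to a constant factor. Let $j=1-p$ and $\psi_p(\theta)=\log\E_pe^{\theta\ell_{pj}}$. Assume, for both values of $p$, that there is $\theta_p>0$ such that $\psi_p$ is finite in a neighbourhood of $\theta_p$ and
\begin{equation}\label{tilt}
\theta_p\psi_p'(\theta_p)-\psi_p(\theta_p)=\kappa_p,\qquad
\mathcal E_p:=\kappa_p+\psi_p'(\theta_p)>\kappa_j.
\end{equation}
Jensen's inequality gives $\psi_p(\theta_p)\ge0$, so $\psi_p'(\theta_p)>0$. The last inequality in (\ref{tilt}) is therefore automatic if $\kappa_0=\kappa_1$. Define
\[
e^*_p(\nu)=\nu^{3/(2\theta_p)}\,e^{-\mathcal E_p\nu}.
\]

\begin{theorem}\label{t2}
Let $D=2$ and assume (\ref{tilt}).

\noindent (i) If a detector satisfies (\ref{FA}) and $e_\nu(j|p)=o(e^{-\kappa_p\nu})$, then
\[
\limsup_{\nu\to\infty}\ e_\nu(p|j)/e^*_p(\nu)>0.
\]
(ii) For any admissible references and any $\epsilon>0$, some standby rule satisfies (\ref{FA}), has $e_\nu(p|j)=O(e_p^*(\nu))$ for both $p$, and satisfies (\ref{delay}) up to an additive $\epsilon$.

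\noindent (iii) For any admissible references and any $\omega(\nu)\to\infty$, some standby rule satisfies (\ref{FA}) and (\ref{delay}) and has $e_\nu(p|j)=O(\omega(\nu)e_p^*(\nu))$ for both $p$.
\end{theorem}
\noindent Proof: See Appendix~C.

\begin{remark}
By (i), the $O$ in (ii) cannot be replaced by $o$ for either value of $p$. For a single known $\nu$, the local limit theorem shows that a likelihood ratio test which names $p$ with $P_p$-probability of order $e^{-\kappa_p\nu}$ has error of order $\nu^{1/(2\theta_p)}e^{-\mathcal E_p\nu}$. The further factor $\nu^{1/\theta_p}$ is the price of serving all change times with one stopping rule.
\end{remark}

\subsection{Initial State Uncertainty at Small Change Times}

The standby rule is an asymptotic construction, and its constants may be very large. The elimination rule settles for the exponent $\KL{f_p}{f_j}$ in return for explicit bounds. Define
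\[
\eta_\nu(p|j)=\inf_{0<t<1}A_\nu^{(1-t)/t}\rho_{pj}(t)^{\nu/t},\qquad
\eta_\nu(j)=\min\Big\{1,\sum_{p\ne j}\eta_\nu(p|j)\Big\}.
\]
Let $n_*$ be the first $n$ at which all $u_{pj}(n)<1$. Taking $t=1/2$ shows that $n_*=O(1+\log(1/\beta))$.

\begin{theorem}\label{t3}
Let the PDFs be any distinct ones, and suppose each $T_j$ stops almost surely after any change from state $j$. For every $\nu\ge1$ and all $j,k$, the elimination rule has the following properties.

\noindent (i) For $p\neq j$, $e_\nu(p|j)\le\eta_\nu(p|j)$, and $\liminf_\nu-\nu^{-1}\log\eta_\nu(p|j)\ge\KL{f_p}{f_j}$. Also $P_j(J\ne j)\le\beta$ and $P_\nu^{jk}(J\ne j)\le\beta+\eta_\nu(j)$.

\noindent (ii) $P_j(T<T_j)\le\beta$ and $P_\nu^{jk}\big(T>\max(\nu,T_j)\big)\le\eta_\nu(j)$.

\noindent (iii) For CUSUM references with $\Gamma=\max_{p,k}\E_kT_p<\infty$,
\[
\E_jT\ge(1-\beta)\E_jT_j,\qquad
\E_\nu^{jk}(T-\nu)^+\le\E_\nu^{jk}(T_j-\nu)^++(n_*+\Gamma)\,\eta_\nu(j).
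\]
If moreover $D=2$, then $P_j(T>n)\ge(1-\beta)P_j(T_j>n)$ for all $n$.
\end{theorem}
\noindent Proof: See Appendix~D.

\begin{remark}
The quantity $1/\beta$ has the role of $\tau$ in \cite{FB}. At a fixed CUSUM threshold, the excess delay in (iii) is $O(1+\log(1/\beta))$ at every change time, and it decays exponentially in $\nu$. The exponent in (i) is optimal when false alarms are controlled in probability and not in rate. Indeed, if $P_p(T=\infty)>0$, the first inequality in (\ref{com}) and the law of large numbers bound the exponent by $\KL{f_p}{f_j}$.
\end{remark}

\subsection{Delay and False Alarm for a Combined Rule}

The two rules can be combined without violating (\ref{FA}). Fix admissible references and $\epsilon\in(0,1)$. By the proof of Lemma~\ref{l2}(a), $n_0$ can be chosen so that the standby rule has $P_j(T>n)\ge e^{-\kappa_jn}/\epsilon$ for $n>n_0$. Take the elimination rule with $\beta\le\epsilon\min_j(1-e^{-\kappa_j})$, and force it to stop by time $H+1$, where $H\ge\max(n_0,n_*)$ is arbitrary. Use the standby rule with probability $\epsilon$ and the elimination rule otherwise.

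For $1\le n\le n_0$, Theorem~\ref{t3}(ii) gives
\[
P_j(T>n)\ge\epsilon+(1-\epsilon)(e^{-\kappa_jn}-\beta)\ge e^{-\kappa_jn}.
\]
For $n>n_0$ the standby rule alone gives (\ref{FA}). The combined detector agrees with the elimination rule up to time $H$ with probability at least $1-\epsilon$. It keeps the error rates and limiting delays of the standby rule, since only that rule runs beyond time $H+1$.

\section{Numerical Results}\label{num}

Let $f_0$ and $f_1$ be Gaussian with a common variance, and let $\SNR$ be the squared mean shift divided by that variance. Take $\kappa_0=\kappa_1=\kappa$. Then $\psi_p(\theta)=\theta(1+\theta)\SNR/2$, and Theorem~\ref{t2} applies with
\[
\theta_p=\sqrt{2\kappa/\SNR},\qquad \mathcal E_p=\big(\sqrt{\SNR/2}+\sqrt\kappa\big)^2.
\]
The elimination rule has exponent at least $\SNR/2$.

The benchmark in \cite{FB} is an FSS test that knows the change time. Its error is $Q(\frac12\sqrt{\nu\,\SNR})$, where $Q$ is the Gaussian tail function, so its exponent is $\SNR/8$. For the elimination rule, when $\nu\,\SNR>2\log A_\nu$,
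\[
-\log u_{pj}(\nu)=\tfrac12\nu\,\SNR-\sqrt{2\nu\,\SNR\log A_\nu},
\qquad e_\nu(p|j)\le Q\big(\sqrt{\nu\,\SNR}-\sqrt{2\log A_\nu}\big).
\]
The table evaluates these formulas at $\SNR=1$ and $\beta=10^{-3}$. No simulation is involved.

\begin{center}
\begin{tabular}{c|ccc}
$\nu$ & $100$ & $200$ & $400$\\ \hline
FSS test with known $\nu$ & $3\times10^{-7}$ & $8\times10^{-13}$ & $8\times10^{-24}$\\
Elimination rule, bound on $e_\nu$ & $8\times10^{-6}$ & $1\times10^{-16}$ & $6\times10^{-44}$
\end{tabular}
\end{center}

The gain at large $\nu$ arises because runs with ambiguous evidence are ended before the change. By Theorem~\ref{t3}(iii), this costs at most $0.1\%$ of the ARL of CUSUM.

\section{Conclusions and Future Work}

At fixed false alarm rates, the achievable exponents of incorrect detection have been characterized for arbitrary distinct PDFs. They are attained with the limiting delay of a detector that knows the initial state. For two states satisfying (\ref{tilt}), the optimal error is known up to a constant factor. The polynomial factor for $D>2$ remains open. So does the question of whether the factor $\omega(\nu)$ in Theorem~\ref{t2}(iii) can be removed.

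\section{Appendix}

Below, $C$ denotes a finite constant that may change from line to line.

\subsection{Proof of Lemma~\ref{l1}:}
\begin{proof}
Let $\chi(x_1,\dots,x_\nu)$ be the probability of $\{T>\nu,J=p\}$ given the first $\nu$ samples, when the later ones have PDF $f_p$. Then $\pi=\int\chi L_p(\nu)$ and
\[
e_\nu(p|j)\ge P_\nu^{jp}(T>\nu,J=p)=\int\chi L_j(\nu).
\]
Restricting the integral to $L_p(\nu)>0$ gives the first inequality.

Let $R=\chi L_p(\nu)/\pi$, a joint PDF, and let $g$ be the average of its $\nu$ marginals. Divergence from a product law is at least the sum of the marginal divergences. With convexity and $\chi\le1$, this gives
\[
\nu\KL g{f_p}\le\KL R{f_p^{\otimes\nu}}\le\log(1/\pi).
\]
The middle term of (\ref{com}) equals $\pi\E_R\exp(-\sum_{i\le\nu}\ell_{pj}(X_i))$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{l2}:}
\begin{proof}
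Since $(\sigma_p-n)^+\ge1$ on $\{\sigma_p>n\}$, the upper bounds in (\ref{s1}) and (\ref{s2}) also bound the probability of that event. Throughout, $n=\nu-n_0$.

\underline{Part (a):} The PDFs are distinct, so $n_0$ can be chosen with $P_j(J\ne j)\le\min(\beta,1/2)$ and $c_1e^{\kappa_jn_0}\ge2$ for all $j$. We have $T>n_0$ always. For $\nu>n_0$, independence gives
\[
P_j(T>\nu)\ge\tfrac12c_1e^{-\kappa_jn}\ge e^{-\kappa_j\nu}.
\]

\underline{Part (b):} As $W$ is nondecreasing, $\tilde T_p>n$ implies $\sigma_p>n-W(n)$. This event involves only pre-change samples, and (\ref{s2}) bounds its probability as claimed.

\underline{Part (c):} Fix $k\ne j$ and work under $P=P_n^{jk}$. Write
\[
\lambda=e^{-\kappa_j},\qquad \sigma=\sigma_j,\qquad v(a)=q_j(a)\lambda^{-a}\ge1 .
\]

Consider first a wrong estimate $p\ne j$. Since $W(s)\le s+C$,
\[
(\tilde T_p-n)^+\le\big(2(\sigma_p-n)^++n+C\big)\,\mathbf 1\{\sigma_p>n-W(n)\}.
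\]
By (\ref{s2}), the mean of the right side is at most $e^{-r_{pj}n+o(n)}=o(\lambda^n)$. In view of (a), the runs with $J\ne j$ add only $o(1)$ to the delay and to the final state error. It therefore suffices to treat $\tilde T_j$.

Let $I_n=\{s:1\le s\le n<s+W(s)\}$, an interval of integers with right end $n$. The event $\{\tilde T_j>n\}$ is the disjoint union of $\{\sigma>n\}$ and the events
\[
G_s=\{\sigma=s,\ T_j'>n-s\},\quad s\in I_n,\qquad\text{with}\quad P(G_s)=P(\sigma=s)\,q_j(n-s).
\]
Choose an integer $b\ge1$ with $c_2\lambda^b\le c_1/2$. If $\{t+1,\dots,t+b\}\subset I_n$, then (\ref{s1}) gives $P(t<\sigma\le t+b)\ge c_1\lambda^t/2$. Since $q_j$ is nonincreasing,
\begin{equation}\label{group}
\sum_{s=t+1}^{t+b}P(G_s)\ge\tfrac12c_1\lambda^tq_j(n-t)=\tfrac12c_1\lambda^nv(n-t).
\end{equation}
Hence $P(\tilde T_j>n)\ge\frac12c_1\lambda^n\lfloor|I_n|/b\rfloor$.

Let $\bar d_M=\sup_{a\ge M}d_a^{jk}(T_j)$. Given $G_s$, the restarted reference has seen $n-s$ pre-change samples without an alarm. So $\E[\tilde T_j-n\mid G_s]\le d_{n-s}^{jk}(T_j)$. The events $G_s$ with $s>n-M$ have total probability at most $c_2\lambda^{n-M}$. On $\{\sigma>n\}$, the remaining wait contributes at most $c_2\lambda^n$ to $\E(\tilde T_j-n)^+$, by (\ref{s1}). The reference run that follows it sees only post-change samples, and contributes at most $c_2\lambda^n\bar d_0$. Therefore
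\[
d_n^{jk}(\tilde T_j)\le\bar d_M+\frac{2c_2\,(1+\bar d_0+\bar d_0\lambda^{-M})}{c_1\lfloor|I_n|/b\rfloor}.
\]
If $W\to\infty$, then $|I_n|\to\infty$. Letting $n\to\infty$ and then $M\to\infty$ proves (\ref{delay}). If $W$ is constant, then $|I_n|=W$ for large $n$, and we choose first $M$ and then $W$ large.

\underline{Part (d):} Tightness gives $v(a)=e^{o(a)}$. For $a\ge b$, let $V(a)=v(a)+v(a-b)+\cdots$, summed over arguments that are at least $b$. Then $1\le V(a)=e^{o(a)}$. For $a\ge2b$,
\[
\frac{v(a)}{V(a)}\le\log\frac{V(a)}{V(a-b)}.
\]
Summing and telescoping shows that the nonnegative sequence $v/V$ has Ces\`aro mean zero. So there are integers $w_1<w_2<\cdots$ such that $v(a)/V(a)\le1/l$ whenever $w_l-l\le a<w_l$. Let $W$ take the values $w_l$ in order. Each may be held as long as we please, so $W$ can grow arbitrarily slowly.

Fix $M$. Since $s+W(s)$ is strictly increasing, at most $M$ indices $s\in I_n$ have $s+W(s)-n\le M$. For such an index put $a=n-s$, so that $W(s)-M\le a<W(s)$. We have $P(G_s)\le c_2\lambda^{n-1}v(a)$. Applying (\ref{group}) with $t=s,s+b,\dots$ gives $P(\tilde T_j>n)\ge\frac12c_1\lambda^nV(a)$. As $\min I_n\to\infty$, these events $G_s$ have vanishing conditional probability given $\tilde T_j>n$. By the bounds in (c), so does $\{\sigma>n-M\}$.

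Given any other $G_s$, Markov's inequality shows that the window expires before the reference stops with probability at most $\bar d_0/M$. Otherwise $K$ is the decision of the reference. Hence
\[
\limsup_{\nu\to\infty}\phi_\nu^{jk}(T)\le\sup_{a\ge M}\phi_a^{jk}(T_j)+\bar d_0/M .
\]
Letting $M\to\infty$ proves (\ref{final}).
\end{proof}

\subsection{Proof of Theorem~\ref{t2}:}

The following estimates are (A.1), (A.3), Lemma~A.1 and Lemma~A.3 in the arXiv version of \cite{AS}. Let $Z_n$ be a random walk from $0$ whose steps have mean zero and finite positive variance. For all $n\ge1$ and $x\ge0$,
\begin{gather}
\sup_zP(z\le Z_n\le z+1)\le Cn^{-1/2},\qquad
P\big(\min_{s\le n}Z_s\ge-x\big)\le C(1+x)n^{-1/2},\label{rw1}\\
P\big(\min_{s\le n}Z_s\ge0,\ Z_n\le x\big)\le C(1+x)^2n^{-3/2}.\label{rw2}
\end{gather}
Also there is $C_0>0$ such that, for every nonnegative sequence $a_n=O(\sqrt n)$,
\begin{equation}\label{rw3}
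\liminf_{n\to\infty}\ n^{3/2}P\big(\min_{s\le n}Z_s\ge0,\ \min_{n<s\le2n}Z_s\ge a_n,\ Z_{2n}\le a_n+C_0\big)>0.
\end{equation}
A version for logarithmic boundaries is needed. Bounds of this kind are known, see for example \cite{PP}, and a proof is included for completeness.

\begin{lemma}\label{l3}
Fix $\theta>0$ and $y,\gamma\ge0$. There is $C$ such that, for all $m\ge0$ and $\Delta\ge0$,
\[
\E\Big[(1+Z_m+\Delta)e^{-\theta Z_m};\ Z_s\ge-\min\{\Delta,\,y+\gamma\log(1+s)\}\text{ for all }s\le m\Big]\le\frac{Ce^{\theta\Delta}}{(1+m)^{3/2}}.
\]
\end{lemma}
\begin{proof}
First consider the event that $Z_s\ge-y-\gamma\log(1+s)$ for all $s\le l$. Split it according to the first time $t$ at which the minimum of $Z_0,\dots,Z_l$ is attained. The reversed walk $Z_{t-s}-Z_t$, $s\le t$, is nonnegative and ends at most at $y+\gamma\log(1+t)$. The independent walk $Z_{t+s}-Z_t$, $s\le l-t$, is nonnegative. By (\ref{rw1}) and (\ref{rw2}), the event has probability at most
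\begin{equation}\label{curved}
C\sum_{t=0}^l\frac{(1+\log(1+t))^2}{(1+t)^{3/2}(1+l-t)^{1/2}}\le Cl^{-1/2}.
\end{equation}

The lemma is immediate for $m<3$, because $(1+x)e^{-\theta x}$ is bounded for $x\ge0$. Otherwise put $l=\lfloor m/3\rfloor$, and intersect the event in the lemma with $\{z\le Z_m+\Delta<z+1\}$ for an integer $z\ge0$. The first $l$ steps must satisfy the event bounded in (\ref{curved}). The last $l$ steps must satisfy $Z_{m-s}-Z_m\ge-(z+1)$ for $s\le l$. Given these two groups of steps, the sum of the remaining ones must lie in a specified unit interval. By (\ref{rw1}), the probability is at most $C(2+z)m^{-3/2}$. The integrand is at most $(2+z)e^{\theta(\Delta-z)}$. Summing over $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix $p$ and write
\[
\theta=\theta_p,\quad \mu=\psi_p'(\theta),\quad \lambda=e^{-\kappa_p},\quad \gamma=\frac{3}{2\theta},\quad
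Y_n=\sum_{i=1}^n\big(\ell_{pj}(X_i)-\mu\big).
\]
Let $\tilde P$ be the law under which the samples are independent with PDF $f_pe^{\theta\ell_{pj}-\psi_p(\theta)}$. Under $\tilde P$ the steps of $Y$ have mean zero and finite variance. The variance is positive because $\kappa_p>0$. By (\ref{tilt}), for any nonnegative function $\xi$ of the first $n$ samples,
\begin{equation}\label{cm}
\E_p\xi=\lambda^n\,\tilde\E\big[e^{-\theta Y_n}\xi\big].
\end{equation}

\underline{Part (i):} Suppose, for a contradiction, that $x_t=e_t(p|j)/e_p^*(t)\to0$. Define
\[
\epsilon_t^0=\frac1t+\Big(\sup_{s\ge t}x_s\Big)^{1/2},\qquad
\epsilon_t=\max_{1\le s\le t}\epsilon_s^0(s/t)^\gamma,\qquad
a(t)=\log(t^\gamma\epsilon_t).
\]
Then $\epsilon_t$ is nonincreasing, $\epsilon_t\to0$ and $x_t/\epsilon_t\to0$. The function $a$ is nonnegative and nondecreasing. For $t\ge1$,
\begin{equation}\label{ainc}
a(t)\le a(1)+\gamma\log(1+t),\qquad a(t+s)-a(t)\le\gamma\log(1+s).
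\end{equation}

Call $t$ a \emph{low time} if $Y_t<-a(t)$. At a low time, $L_j(t)/L_p(t)>e^{a(t)-t\mu}$. The first inequality in (\ref{com}) therefore gives
\[
P_p(T>t,\ J=p,\ t\text{ is low})\le e^{t\mu-a(t)}e_t(p|j)=\lambda^tx_t/\epsilon_t.
\]
Also $P_p(T>t,J=j)\le e_t(j|p)=o(\lambda^t)$. Hence
\[
\delta_t:=\lambda^{-t}P_p(T>t,\ t\text{ is low})\longrightarrow0.
\]

Now split $\{T>n\}$ according to the last low time in $\{1,\dots,n\}$. By (\ref{cm}), (\ref{ainc}) and Lemma~\ref{l3} with $\Delta=a(n)$ and $y=a(1)$, the probability that there is no low time is at most
\[
C\lambda^ne^{\theta a(n)}n^{-3/2}=C\lambda^n\epsilon_n^\theta.
\]
If $t$ is the last low time, then for $1\le s\le n-t$,
\[
Y_{t+s}-Y_t>a(t)-a(t+s)\ge-\min\{a(n)-a(t),\ \gamma\log(1+s)\}.
\]
This condition on the later steps is independent of $\{T>t,\ t\text{ is low}\}$. By (\ref{cm}) and Lemma~\ref{l3}, its probability is at most $C\lambda^{n-t}\Pi(t,n)$, where
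\[
\Pi(t,n)=\Big(\frac{\epsilon_n}{\epsilon_t}\Big)^\theta\Big(\frac{n}{t\,(n-t+1)}\Big)^{3/2}.
\]
Consequently
\begin{equation}\label{contra}
\lambda^{-n}P_p(T>n)\le C\epsilon_n^\theta+C\sum_{t=1}^n\delta_t\,\Pi(t,n).
\end{equation}

We have $\Pi(t,n)\le2^{3/2}\big(t^{-3/2}+(n-t+1)^{-3/2}\big)$, so $\sum_t\Pi(t,n)$ is bounded in $n$. For each fixed $t$, $\Pi(t,n)\to0$ because $\epsilon_n\to0$. Since $\delta_t\to0$, the right side of (\ref{contra}) tends to zero. By (\ref{FA}) the left side is at least one, which is a contradiction.

\underline{Parts (ii) and (iii):} Let $C_0$ be the constant in (\ref{rw3}) for the walk $-Y$ under $\tilde P$. Now put
\[
a(n)=C_0+\gamma\log(1+n),\qquad \sigma_p=\min\{n\ge1:\ Y_n<-a(n)\}.
\]
We verify (\ref{s1}) and (\ref{s2}).

Apply (\ref{rw3}) to $Z_s=Y_{2m-s}-Y_{2m}$ with $a_m=\gamma\log(1+m)$. On the event there, $Y_s\ge-C_0$ for $s<m$, and $Y_s\ge-a_m-C_0$ for $m\le s\le2m$. Thus $\sigma_p>2m$. Also $Y_{2m}\le-a_m$. By (\ref{cm}), for some $c>0$ and all large $m$,
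\[
P_p(\sigma_p>2m)\ge\lambda^{2m}e^{\theta a_m}\,c\,m^{-3/2}\ge c\lambda^{2m}.
\]
By monotonicity, the lower bound in (\ref{s1}) follows for all $n$ with a smaller constant.

Let $U_n=Y_n+a(n)$, which is nonnegative on $\{\sigma_p>n\}$. On that event $L_j(n)/L_p(n)\le e^{a(n)-n\mu}$. So (\ref{cm}) and Lemma~\ref{l3} with $\Delta=a(n)$ give
\begin{equation}\label{height}
\E_p[1+U_n;\ \sigma_p>n]\le C\lambda^n,\qquad
\E_j[1+U_n;\ \sigma_p>n]\le C(1+n)^\gamma e^{-\mathcal E_pn}.
\end{equation}

For either final state $k$ there is $t>0$ with $\varrho=\E_ke^{t(\ell_{pj}-\mu)}<1$. For $k=p$ take $t=\theta$, which gives $\varrho=\lambda$. For $k=j$ take $t=1$, which gives $\varrho\le e^{-\mu}$. Suppose $\sigma_p>n$ and the later samples have PDF $f_k$. Since $a(n+s)-a(n)\le\gamma\log(1+s)$, the Chernoff bound shows that, given the first $n$ samples, $\sigma_p>n+s$ has probability at most
\[
\min\{1,\ e^{tU_n}(1+s)^{t\gamma}\varrho^s\}.
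\]
The sum over $s\ge0$ is at most $C(1+U_n)$. With (\ref{height}), this proves the upper bounds in (\ref{s1}) and (\ref{s2}), with $r_{pj}=\mathcal E_p$ and $\gamma_p=3/(2\theta_p)$.

Lemma~\ref{l2} with a large constant $W$ gives (ii). For (iii), let $W\to\infty$ so slowly that $W(\nu)=o(\nu)$ and $e^{\mathcal E_pW(\nu)}=O(\omega(\nu))$ for both $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}:}
\begin{proof}
We have $\E_p(L_j(n)/L_p(n))^t=\rho_{pj}(t)^n$. Markov's inequality, followed by passage to the infimum over $t$, gives $P_p\big(L_j(n)>u_{pj}(n)L_p(n)\big)\le1/A_n$. Summing over $n$ and $j\neq p$,
\begin{equation}\label{keep}
P_p(\zeta_p<\infty)\le\beta.
\end{equation}
On $\{\zeta_p>\nu\}$ we have $L_j(\nu)\le L_j(\nu)^t\big(u_{pj}(\nu)L_p(\nu)\big)^{1-t}$. Integrating gives
\begin{equation}\label{drop}
P_j(\zeta_p>\nu)\le\inf_{0<t<1}u_{pj}(\nu)^{1-t}\rho_{pj}(t)^\nu\le\eta_\nu(p|j).
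\end{equation}
Two candidates cannot both remain at time $n_*$, since each would have strictly larger likelihood than the other. So $N\le n_*$.

The last survivor agrees with the convention for $J$ on $\{T=\infty\}$. Indeed, if the survivor on that event is $p$, then $L_p(\nu)>0$ and $T_p=\infty$. On $\{L_p(\nu)>0\}$, the law $P_\nu^{jk}$ is absolutely continuous with respect to $P_\nu^{pk}$. The assumption on the references then forces $p=k$ almost surely.

\underline{Part (i):} If $T>\nu$ and $J=p$, then $\zeta_p>\nu$. So (\ref{drop}) bounds $e_\nu(p|j)$. For each $t$, the exponent of $\eta_\nu(p|j)$ is at least $-t^{-1}\log\rho_{pj}(t)$. This is the R\'enyi divergence of order $1-t$, which tends to $\KL{f_p}{f_j}$ as $t\downarrow0$, whether or not that limit is finite \cite{EH}.

Next, $J=j$ if $\zeta_j=\infty$. Also $J=j$ if $\zeta_j>\nu\ge\zeta_p$ for all $p\ne j$. The remaining two bounds follow from (\ref{keep}) and (\ref{drop}).

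\underline{Part (ii):} We always have $T\ge\min(\zeta_j,T_j)$. This is clear from (\ref{elim}) if $J=j$, and otherwise $T\ge N\ge\zeta_j$. So (\ref{keep}) gives the first claim.

Let $\Omega$ be the event that $\zeta_p>\nu$ for some $p\ne j$. It has probability at most $\eta_\nu(j)$. Outside $\Omega$, either $J\ne j$ and $T\le\zeta_J\le\nu$, or $J=j$ and $N\le\nu$. In both cases $T\le\max(\nu,T_j)$.

\underline{Part (iii):} Restarting CUSUM at $\zeta_j$ can only postpone its alarm. Hence $\E_j(T_j-\zeta_j)^+\le\beta\E_jT_j$. With $T\ge\min(\zeta_j,T_j)$, this gives the ARL bound.

By time $\max(\nu,n_*)$, the event $\Omega$ and the decision $J$ are determined, and $N$ has occurred. Restarting the $J$th CUSUM at that time shows that
\[
\E_\nu^{jk}[(T-\nu)^+;\ \Omega]\le(n_*+\Gamma)\,\eta_\nu(j).
\]
Outside $\Omega$ we have $(T-\nu)^+\le(T_j-\nu)^+$. This proves the delay bound.

Finally let $D=2$. Under $P_j$, the events $\{\zeta_j>n\}$ and $\{T_j>n\}$ are both decreasing in the independent variables $f_{1-j}(X_i)/f_j(X_i)$. By Harris's inequality \cite{Harris}, two such events are nonnegatively correlated. Therefore
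\[
P_j(T>n)\ge P_j(\zeta_j>n)P_j(T_j>n)\ge(1-\beta)P_j(T_j>n).\qedhere
\]
\end{proof}

\end{document}
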